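\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\edf}{\mathrm{edf}}
\newcommand{\tR}{\widehat t_n}
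\newcommand{\tV}{\widetilde t_n}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Excess Risk of REML-Guided Early Stopping: Oracle Inequalities, Exact Asymptotics and a Rate-Optimal Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow with a fixed training operator can be stopped by restricted maximum likelihood (REML) in a working random-effects model. Yao, Wang, Lin, Liu and Liu proved, under sub-Gaussian errors and several spectral conditions, that the prediction risk of this rule divided by the oracle risk tends to one. Both risks contain the noise variance, so their theorem gives no rate. We study the excess risk itself. In sample, we prove a finite-sample oracle inequality for arbitrary signals and show that its order is attained. The earlier optimality theorem follows without its bounded-signal, noise-level, invertibility and sub-Gaussian assumptions. Out of sample, the risk ratio tends to one for every bounded kernel and every noisy distribution with a square-integrable residual. In the same generality we obtain a deterministic expansion of the excess risk. For a target of smoothness $\nu>0$, it gives the rate $n^{-\nu/(\nu+1)}$ with its exact constant, however fast the eigenvalues decay. REML then stops too early, and the ratio of its excess risk to that of the oracle diverges. A rule built on the variance-ratio score of the same working model removes this loss. It adapts to both smoothness and eigenvalue decay at the minimax rate, with unknown noise variance and without validation data.
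\end{abstract}

\section{Introduction}

The time at which training stops determines the complexity of a predictor fitted by gradient descent. This effect is best understood when the fitted values follow linear dynamics, as they do in least squares, in kernel regression \citep{yao2007,raskutti2014} and in wide networks in the neural tangent kernel regime \citep{jacot2018}. For deterministic stopping times, both the minimax rates \citep{caponnetto2007,blanchard2018m,fischer2020} and the order of the whole risk curve \citep{li2024} are known. The best time depends on the unknown target, however, and must be chosen from the data.

Several methods make this choice without a validation set. Unbiased risk estimation and generalized cross-validation have a classical fixed-design theory \citep{li1986,kneip1994}. Balancing principles compare estimators along the path \citep{blanchard2019}. Discrepancy principles compare a residual, possibly smoothed, with the noise level \citep{blanchard2012,blanchard2018,celisse2021}. Recently, \citet{nguyen2026} showed that a multiscale discrepancy principle adapts to every smoothness level for targets in the reproducing kernel Hilbert space (RKHS), assuming sub-Gaussian errors of known variance.

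\citet{yao2026} introduced a likelihood approach. They represented the gradient-flow fit as the best linear unbiased predictor in a random-effects model and estimated the training time by REML. The criterion is convex, has no tuning constant and does not involve the noise variance. Their main result, Theorem~2, states that the in-sample risk at the REML time is asymptotically equivalent to the oracle risk. Their Corollary~1 gives the out-of-sample version for targets in the RKHS, assuming bounded eigenfunctions, eigenvalue gaps and eigenvalues of order $o(k^{-4})$.

Two questions remain. The first is which of these assumptions are needed. The second is how close REML comes to the oracle. The known results say that the excess risk is small compared with the noise variance. Every consistent rule has this property, so it cannot separate a good stopping time from one that loses a power of the sample size.

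We answer both questions. Theorem~\ref{thm:in} bounds the in-sample excess risk of REML, at every sample size, by a measure of the misspecification of the working model. Proposition~\ref{prop:sharp} shows that the bound is attained, and that the resulting signal condition is necessary when the signal-to-noise ratio is bounded. Theorem~\ref{thm:out} removes all assumptions on eigenvalues, eigenfunctions and smoothness from the out-of-sample result and gives an expansion of the excess risk. Corollary~\ref{cor:exact} turns this into an exact rate and constant, and shows that optimality fails on the scale of excess risk. Theorem~\ref{thm:vr} and Corollary~\ref{cor:vr} recover the minimax rate from a second score equation of the working model.

The loss of rate has precedents. \citet{wahba1985} found that the likelihood choice of a spline parameter can be suboptimal, although there it undersmooths, whereas REML stopping oversmooths. The REML equation also compares the norm of the gradient with an estimated noise level. It is therefore related to the criterion of \citet{mahsereci2017} and to discrepancy rules with operator-smoothed residuals \citep{averyanov2020}. For inverse problems with a known noise level, such smoothing is known to slow the rate when it is too strong \citep{blanchard2012,stankewitz2020}. To our knowledge, no rate was previously available for the REML rule, and no exact out-of-sample constant for these related rules.

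Section~\ref{sec:setup} describes the model and the REML criterion. Section~\ref{sec:main} states the results, and Section~\ref{sec:discuss} discusses their limits. All proofs are in the Supplementary Materials.

\section{Gradient Flow and the REML Stopping Time}\label{sec:setup}

\subsection{Data Model and Notation}

We observe $y_i=f_\star(\bx_i)+\varepsilon_i$ for $i=1,\dots,n$. The noise level $\sigma^2=\E\varepsilon_i^2>0$ may depend on $n$. The design $\bX$ is fixed unless stated otherwise. Let $f_0$ be the initial predictor. Let $\bH\ne\bm0$ be a positive semidefinite $n\times n$ training operator, with orthonormal eigenvectors $\bv_k$, eigenvalues $\lambda_k$ and mean eigenvalue $\bar\lambda$. Gradient flow gives the fitted values
\[
\widehat f_t(\bX)=f_0(\bX)+(\bI-e^{-t\bH})\{\by-f_0(\bX)\},\qquad 0\le t\le\infty,
\]
where $t=\infty$ denotes the limit. Write
\[
b_k=\bv_k^\top\{f_\star(\bX)-f_0(\bX)\},\qquad c_k=\bv_k^\top\{\by-f_0(\bX)\},\qquad a_k(t)=1-e^{-t\lambda_k},
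\]
and
\[
B_n(t)=\frac1n\sum_k b_k^2e^{-t\lambda_k},\qquad \RSS(t)=\sum_kc_k^2e^{-2t\lambda_k},\qquad \edf(t)=\sum_ka_k(t).
\]
The last two quantities are the residual sum of squares and the effective degrees of freedom. The in-sample loss and excess risk are
\[
L_n(t)=\frac1n\|\widehat f_t(\bX)-f_\star(\bX)\|^2,\qquad
R_n(t)=\E L_n(t)=B_n(2t)+\frac{\sigma^2}{n}\sum_ka_k(t)^2 .
\]
The prediction risk is $\cE_n(t)=\sigma^2+R_n(t)$. As in \citet{yao2026}, a random time is substituted into $R_n$ and $\cE_n$ after the expectation is taken. We also control $L_n$ at the random time, which is the error of the predictor actually returned.

\subsection{The Working Model and the REML Criterion}

The working model of \citet{yao2026} writes $\by-f_0(\bX)$ as a sum of two independent centered Gaussian vectors, with covariances $\varsigma^2(e^{t\bH}-\bI)$ and $\varsigma^2\bI$. After $\varsigma^2$ is profiled out, REML minimizes the convex function
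\begin{equation}\label{eq:V}
V_n(t)=\frac1n\sum_kc_k^2e^{-t(\lambda_k-\bar\lambda)}=\frac{e^{t\bar\lambda}}{n}\RSS(t/2).
\end{equation}
The REML stopping time is $\tR=\inf\{t\ge0:V_n'(t)\ge0\}$, with $\inf\emptyset=\infty$. It is the smallest minimizer whenever a minimizer exists. By convexity, $\tR\le t$ if and only if $V_n'(t)\ge0$.

\section{Prediction Risk of REML-Guided Early Stopping}\label{sec:main}

We first treat an arbitrary fixed operator, then kernel gradient flow under a random design, and finally the modified stopping rule.

\subsection{An In-Sample Oracle Inequality}

\begin{condition}[Second moments]\label{c:two}
The errors are independent with mean zero and variance $\sigma^2$. The variables $\varepsilon_i^2/\sigma^2$ are uniformly integrable over $i$ and $n$.
\end{condition}

\begin{condition}[Higher moments]\label{c:q}
The errors are independent with mean zero and variance $\sigma^2$, and $\E|\varepsilon_i/\sigma|^{2q}\le K$ for constants $q>2$ and $K<\infty$.
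\end{condition}

Let $\psi(x)=e^{-x}-1+x\ge0$, and define
\[
\Delta_n=\inf_{t\ge0}\Big[\frac{e^{t\bar\lambda}B_n(t)}{\sigma^2}+\frac1n\sum_k\psi\{t(\lambda_k-\bar\lambda)\}\Big],
\qquad
d_n=\frac1n\sum_k\Big(1-\frac{\lambda_k}{\bar\lambda}\Big)_+ .
\]
The expression in brackets equals $\E V_n(t)/\sigma^2-1$. For Gaussian errors, $(n/2)\log(1+\Delta_n)$ is the Kullback--Leibler divergence from the law of $\by$ to the working family. The spectral spread $d_n$ vanishes only when $\bH$ is a multiple of $\bI$. Since the second term in brackets is at most $e^{t\bar\lambda}-1$, we have the simpler bound
\begin{equation}\label{eq:Delta}
\Delta_n\le e\inf_{0\le t\le1/\bar\lambda}\{B_n(t)/\sigma^2+t\bar\lambda\}.
\end{equation}

\begin{theorem}[In-sample excess risk of REML]\label{thm:in}
(a) Under Condition~\ref{c:q}, there is a constant $C$ depending only on $q$ and $K$ such that, for every $n$, every signal and every operator with $d_n>0$,
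\[
\E\{L_n(\tR)+R_n(\tR)\}\le\frac{C\sigma^2}{d_n^2}\Big(\Delta_n+\frac1n\Big).
\]
(b) Under Condition~\ref{c:two}, if $\Delta_n\to0$ and $\liminf_n d_n>0$, then $L_n(\tR)+R_n(\tR)=o_p(\sigma^2)$. In particular, $\cE_n(\tR)/\inf_{t\ge0}\cE_n(t)\to1$ in probability.
\end{theorem}

\begin{remark}[Comparison with the earlier theorem]
Let $\Gamma_n=B_n(0)/\sigma^2$. Condition~1 of \citet{yao2026} requires $\sum_{\lambda_k\le p_n\bar\lambda}b_k^2=o(n\sigma^2)$ for some $p_n\to\infty$ with $\log(1+\Gamma_n)=o(p_n)$. Substituting their comparison time $t\bar\lambda=[\{1+\log(1+\Gamma_n)\}/p_n]^{1/2}$ in \eqref{eq:Delta} gives $\Delta_n\to0$. Their Condition~3 requires a positive fraction of the eigenvalues to be $o(\bar\lambda)$, which gives $\liminf d_n>0$. Part (b) therefore contains their Theorem~2. It dispenses with their bound on the signal, their sub-Gaussian assumption, the invertibility of $\bH$, and their upper and lower bounds on $\sigma^2$.
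\end{remark}

Some spread of the spectrum is needed. Take a zero signal, Gaussian errors and eigenvalues $1\pm1/n$, each of multiplicity $n/2$. Then $\Delta_n=0$, but $\tR=(n/2)\{\log(Q_1/Q_2)\}_+$ for independent $\chi^2_{n/2}$ variables $Q_1,Q_2$. With probability tending to $1/2$, the excess risk exceeds $\sigma^2/2$. The next result concerns the role of $\Delta_n$.

\begin{proposition}[Sharpness]\label{prop:sharp}
(a) Assume Condition~\ref{c:q} and $d_n>0$. For any $j$ with $\lambda_j\ge\bar\lambda$, let $z_j=\sum_k\psi\{(\lambda_k-\bar\lambda)/\lambda_j\}$ and take $f_\star(\bX)-f_0(\bX)=\sigma(z_j/2)^{1/2}\bv_j$. Then, with probability at least $1-Cz_j^{-q/2}$,
\[
R_n(\tR)\ge e^{-2}\sigma^2z_j/(2n)\ge e^{-2}\sigma^2\Delta_n .
\]
(b) Assume Condition~\ref{c:two} and that $B_n(0)/\sigma^2$ is bounded. If $R_n(\tR)=o_p(\sigma^2)$, then $\Delta_n\to0$.
\end{proposition}

Thus, for a bounded signal-to-noise ratio and $\liminf d_n>0$, the REML excess risk is $o_p(\sigma^2)$ if and only if $\Delta_n\to0$.

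\subsection{Exact Out-of-Sample Asymptotics}

Now let $H_{ij}=h(\bx_i,\bx_j)$ for a measurable positive semidefinite kernel $h$ with separable RKHS $\cH$. The predictor at a new input is
\[
\widehat f_t(\bx)=f_0(\bx)+h(\bx,\bX)\bH^\dagger(\bI-e^{-t\bH})\{\by-f_0(\bX)\}.
\]
Write $\PP_X$ for the covariate distribution, $\|\cdot\|_X$ for the norm of $L_2(\PP_X)$, and $\overline{\cH}$ for the closure of $\cH$ in that space.

\begin{condition}[Random design]\label{c:rd}
The pairs $(\bx_i,y_i)$ are i.i.d., and $\PP_X,h,f_0,f_\star$ do not depend on $n$. Moreover:
(i) $\sup_\bx h(\bx,\bx)\le\kappa^2<\infty$ and $\tau=\E h(\bx,\bx)>0$;
(ii) $r=f_\star-f_0\in\overline{\cH}$, and $\E\{\varepsilon g(\bx)\}=0$ for all $g\in\cH$;
(iii) $\varepsilon^2/\sigma^2$ is uniformly integrable over $n$.
\end{condition}

For a fixed joint distribution with $\E\{y-f_0(\bx)\}^2<\infty$, parts (ii) and (iii) are automatic. One defines $r$ as the orthogonal projection of $y-f_0(\bx)$ onto $\overline{\cH}$, and only $\sigma^2>0$ is required. Heteroscedastic errors and misspecified kernels are therefore included.

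Define $L_n^*(t)=\|\widehat f_t-f_\star\|_X^2$ and $R_n^*(t)=\E L_n^*(t)$. By (ii), the expected squared error on a new observation is $\cE_n^*(t)=\sigma^2+R_n^*(t)$. Let $\mu_k$ be the positive eigenvalues of the integral operator of $h$, with orthonormal eigenfunctions $\phi_k$, and expand $r=\sum_k\beta_k\phi_k$. In the rescaled time $s=nt$, set
\[
B(s)=\sum_k\beta_k^2e^{-s\mu_k},\qquad m(s)=\int_0^1\{B(2su)/u\}^{1/2}\dd u .
\]
Both functions tend to zero as $s\to\infty$, by dominated convergence.

\begin{theorem}[Out-of-sample excess risk of REML]\label{thm:out}
Assume Condition~\ref{c:rd}.

(a) Suppose that $m(n)=o(\sigma)$, which always holds when $\sigma$ is fixed. Then $L_n^*(\tR)+R_n^*(\tR)=o_p(\sigma^2)$, and
\[
\frac{\cE_n^*(\tR)}{\inf_{t\ge0}\cE_n^*(t)}\to1\quad\text{in probability}.
\]
(b) Suppose that $\sigma$ is fixed and $r\ne0$. Let
\[
\varrho_n=\min_{s\ge0}\{B(s)+\sigma^2\tau s/n\},
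\]
and let $s_n$ be the minimizer. Then
\[
L_n^*(\tR)=B(2s_n)+o_p(\varrho_n),\qquad R_n^*(\tR)=B(2s_n)+o_p(\varrho_n).
\]
In particular, both are at most $\{1+o_p(1)\}\varrho_n$.
\end{theorem}

If $r\in\cH$, then $\int_0^\infty B(s)\dd s=\sum_k\beta_k^2/\mu_k<\infty$, and the Cauchy--Schwarz inequality gives $m(n)^2=O(n^{-1}\log n)$. Part (a) then applies whenever $n\sigma^2/\log n\to\infty$. It contains Corollary~1 of \citet{yao2026}, which requires $r\in\cH$, $\sqrt n\sigma^2\to\infty$ and the spectral assumptions listed in the Introduction.

Part (b) gives the rate $O_p(n^{-\nu/(\nu+1)})$ whenever $B(s)=O(s^{-\nu})$. This covers the source condition $\sum_k\beta_k^2\mu_k^{-\nu}<\infty$ for every $\nu>0$. When the smoothness is exactly $\nu$, the expansion determines the constant.

\begin{corollary}[Exact rate and comparison with the oracle]\label{cor:exact}
Assume Condition~\ref{c:rd} with $\sigma$ fixed, and let $B(s)\sim As^{-\nu}$ for some $A,\nu>0$. Then, in probability,
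\[
n^{\nu/(\nu+1)}\,\tR\to\Big(\frac{\nu A}{\sigma^2\tau}\Big)^{1/(\nu+1)},
\qquad
n^{\nu/(\nu+1)}L_n^*(\tR)\to\frac{A^{1/(\nu+1)}}{2^\nu}\Big(\frac{\sigma^2\tau}{\nu}\Big)^{\nu/(\nu+1)} .
\]
The second limit also holds for $R_n^*(\tR)$, and
\[
\frac{\cE_n^*(\tR)-\sigma^2}{\inf_{t\ge0}\cE_n^*(t)-\sigma^2}\to\infty\quad\text{in probability}.
\]
\end{corollary}

Given the bias function $B$, these limits depend on the kernel only through its trace $\tau$. The reason is that the REML penalty $\log\det e^{t\bH}$ charges $t\lambda_k$ to direction $k$. This charge keeps growing after the direction has been fitted, although the direction never uses more than one degree of freedom. The conclusion agrees with the simulations of \citet{yao2026}, where the oracle times are about $4$ to $26$ times the REML times.

\subsection{A Variance-Ratio Stopping Rule}

The working model has a second score equation in which each direction is charged at most one. Multiply the random-effect covariance by a variance ratio $\rho$, as in classical variance-component estimation \citep{harville1977}. The profile criterion becomes
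\[
Q(t,\rho)=n\log\sum_k\frac{c_k^2}{1+\rho(e^{t\lambda_k}-1)}+\sum_k\log\{1+\rho(e^{t\lambda_k}-1)\}.
\]
Gradient flow corresponds to $\rho=1$, where
\[
\partial_\rho Q(t,1)=\edf(t)-n\Big\{1-\frac{\RSS(t)}{\RSS(t/2)}\Big\}.
\]
A negative value indicates that the data favor a larger random effect. We select the last time at which they do so by a fixed margin. Given $\omega>1$, for example $\omega=2$, and a finite horizon $\bar t$ that does not depend on $\by$, define
\begin{equation}\label{eq:rule}
\tV=\max\Big\{t\in[0,\bar t\,]:\ \RSS(t)\le\Big(1-\frac{\omega\,\edf(t)}{n}\Big)\RSS(t/2)\Big\}.
\end{equation}
The set is closed and contains $0$. The rule uses only the training-loss curve and the eigenvalues of $\bH$. Let $G_n(t)=\log\det(\bI+t\bH)$.

\begin{theorem}[Oracle inequality for the variance-ratio rule]\label{thm:vr}
Under Condition~\ref{c:q}, there are constants $c_0,C>0$ depending only on $\omega,q,K$ such that, for every $n$, every signal, every operator and every horizon with $G_n(\bar t)\le c_0n$,
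\[
\E\{L_n(\tV)+R_n(\tV)\}\le C\inf_{0\le t\le\bar t}\Big\{B_n(t)+\sigma^2\,\frac{1+G_n(t)}{n}\Big\}.
\]
\end{theorem}

Compared with \eqref{eq:Delta}, the charge $t\lambda_k$ is replaced by $\log(1+t\lambda_k)$, and no spectral spread is needed. If $\lambda_k\asymp nk^{-\alpha}$ with $\alpha>1$, then $G_n(2t)\le C\{1+\sum_ka_k(t)^2\}$ for $t\le\bar t/2$. The bound is then a constant multiple of $\inf_{t\le\bar t/2}R_n(t)+\sigma^2/n$ for every signal.

\begin{corollary}[Out-of-sample adaptation]\label{cor:vr}
Assume Conditions~\ref{c:q} and~\ref{c:rd}, with $\sigma$ fixed and the errors independent of the covariates. Take $\bar t=1/(\bar\lambda\log n)$. Then $L_n^*(\tV)=O_p(\vartheta_n)$, where
\[
\vartheta_n=\inf_{s\ge0}\Big\{B(s)+\frac{1+\sum_k\log(1+s\mu_k)}{n}\Big\}+m(n)^2\log n .
\]
If $B(s)=O(s^{-\nu})$ and $\mu_k=O(k^{-\alpha})$, with $\alpha>1$ and $\nu+1/\alpha>1$, then
\[
L_n^*(\tV)=O_p\big(n^{-\alpha\nu/(\alpha\nu+1)}\big).
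\]
\end{corollary}

This is the minimax rate over the source class of order $\nu$ when $\mu_k\asymp k^{-\alpha}$ \citep{caponnetto2007,blanchard2018m,fischer2020}. Like Lepskii's method and the rule of \citet{nguyen2026}, rule \eqref{eq:rule} examines all later scales before accepting a time. Compared with the adaptation theorem of \citet{nguyen2026}, Corollary~\ref{cor:vr} does not use the noise variance, needs only slightly more than four error moments, includes targets outside $\cH$, and holds for every threshold $\omega>1$. Their results also cover random features and finite-width networks, which we do not treat.

\begin{example}
Take the cosine basis on $[0,1]$ with uniform covariates, $\mu_k=k^{-\alpha}$ and $\beta_k^2=k^{-1-\alpha\nu}$. Then $B(s)\sim\alpha^{-1}\Gamma(\nu)s^{-\nu}$. For $\alpha=2$ and $\nu=1$, the REML loss has exact order $n^{-1/2}$, while the loss of the variance-ratio rule is $O_p(n^{-2/3})$. For $\alpha=5$ and $\nu=4$, the spectral Condition~S1 of \citet{yao2026} holds with their $K_n\asymp n^{1/24}$, and the two rates are $n^{-4/5}$ and $n^{-20/21}$.
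\end{example}

\section{Discussion}\label{sec:discuss}

REML-guided stopping reaches the noise floor under much weaker assumptions than were previously known. For a bounded kernel, a second moment and a positive noise level suffice. For targets of polynomial smoothness, its excess risk is asymptotically all bias, and it does not benefit from eigenvalue decay. The variance-ratio rule does benefit from this decay. The price is that the path must be examined up to a horizon, whereas the REML time is the root of one monotone equation.

Three limitations remain. When $B$ decays faster than every power, the remainder in Theorem~\ref{thm:out}(b) may exceed $B(2s_n)$, and the expansion is then only an upper bound. The constant in Theorem~\ref{thm:vr} is not one, so unbiased risk estimation has a sharper guarantee for a fixed design with known variance \citep{kneip1994}. Finally, the analysis is theoretical and concerns continuous time and a fixed operator. It does not address feature learning or the numerical choice of $\omega$.

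\clearpage
\appendix
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

The constant $C$ may change from line to line. Put $\zeta_i=\varepsilon_i/\sigma$ and $\xi_k=\bv_k^\top\bm\zeta$, so that $c_k=b_k+\sigma\xi_k$. We use two standard facts about deterministic vectors $\bm u$ and symmetric matrices $\bm A$. Under Condition~\ref{c:q}, the inequalities of \citet{whittle1960} give
\begin{equation}\label{eq:whittle}
\|\bm u^\top\bm\zeta\|_{L_q}\le C\|\bm u\|,\qquad
\|\bm\zeta^\top\bm A\bm\zeta-\Tr\bm A\|_{L_q}\le C\|\bm A\|_F,
\end{equation}
with $C$ depending only on $q$ and $K$. Under Condition~\ref{c:two},
\begin{equation}\label{eq:lln}
\bm\zeta^\top\bm A\bm\zeta-\Tr\bm A=o_p(n)\qquad\text{whenever }\|\bm A\|_{\rm op}=O(1).
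\end{equation}
Indeed, the off-diagonal part has variance at most $2\|\bm A\|_F^2=O(n)$. The diagonal part obeys the weak law for independent, uniformly integrable summands.

\section{Proof of Theorem \ref{thm:in}}

Rescaling the response and the time, we assume $\sigma=\bar\lambda=1$. Write $d=d_n\le1$ and $w_k(t)=e^{-t(\lambda_k-1)}$. Since $\sum_k(\lambda_k-1)=0$, we have
\begin{equation}\label{eq:dec}
nV_n(t)=\|\bm\xi\|^2+D(t)+M(t),
\end{equation}
where
\begin{align*}
D(t)&=\sum_kw_k(t)b_k^2+\Phi(t),\qquad \Phi(t)=\sum_k\psi\{t(\lambda_k-1)\},\\
M(t)&=2\sum_kw_k(t)b_k\xi_k+\sum_k\{w_k(t)-1\}(\xi_k^2-1).
\end{align*}
The function $D$ is convex, and it tends to infinity because $d>0$. Let $t_*$ be its minimizer and $D_*=D(t_*)=n\Delta_n$. The following lemma is proved in Section~\ref{sec:l1}. Its last part is the usual convexity argument for minimizers \citep{hjort1993}.

\begin{lemma}\label{lem:loc}
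(i) For $t\ge0$, $D(t)\ge nd^2t^2/2$ and $nR_n(t)\le10D(t)/d^2$.

(ii) For $0\le t\le1$, $\sum_kw_k(t)^2b_k^2+\sum_k\{w_k(t)-1\}^2\le6D(t)$.

(iii) Let $v>0$ satisfy $v\ge2D_*$, and write $\{t\ge0:D(t)\le v\}=[t_-,t_+]$. If $\tR\notin[t_-,t_+]$, then $|M(t)|\ge v/4$ for some $t\in\{t_-,t_*,t_+\}$.
\end{lemma}

\begin{proof}[Proof of part (a)]
By \eqref{eq:whittle} and Lemma~\ref{lem:loc}(ii), $\|M(t)\|_{L_q}\le CD(t)^{1/2}$ for $t\le1$. Part (iii) and Markov's inequality therefore give
\begin{equation}\label{eq:loc}
\PP(\tR\notin[t_-,t_+])\le Cv^{-q/2}\qquad\text{if }v\ge2D_*\text{ and }t_+\le1 .
\end{equation}
Let $Y=nd^2\{L_n(\tR)+R_n(\tR)\}$ and $v_0=nd^2/2$.

First take $v>0$ with $2D_*\le v\le v_0$. Then $t_+\le1$ by Lemma~\ref{lem:loc}(i). On the event $\tR\in[t_-,t_+]$ we have $nR_n(\tR)\le10v/d^2$ and
\[
nL_n(\tR)\le2nB_n(2\tR)+2\sum_ka_k(\tR)^2\xi_k^2\le2v+2\Xi,\qquad \Xi=\sum_ka_k(t_+)^2\xi_k^2 .
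\]
Here $\E\Xi\le10v/d^2$ by the lemma, and $\|\Xi-\E\Xi\|_{L_q}\le Cv^{1/2}/d$ by \eqref{eq:whittle}. Hence $\PP(\Xi>11v/d^2)\le Cv^{-q/2}$, and
\begin{equation}\label{eq:tail}
\PP(Y>34v)\le Cv^{-q/2}.
\end{equation}

For larger $v$ we use a cruder bound. Each of $nL_n(t)$ and $nB_n(2t)$ is at most $2\RSS(t)+2\|\bm\xi\|^2$. Also $\RSS(\tR)\le nV_n(t_*)$. This follows from $\RSS(t)\le nV_n(t)$, together with minimality if $\tR<\infty$ and monotonicity of $\RSS$ if $\tR=\infty$. Consequently,
\begin{equation}\label{eq:crude}
Y\le d^2\{4nV_n(t_*)+4\|\bm\xi\|^2+n\}\le4D_*+18v_0+d^2\{4M(t_*)+8(\|\bm\xi\|^2-n)\}.
\end{equation}
If $2D_*>v_0$, taking expectations gives $\E Y\le40D_*$. Otherwise $t_*\le1$, and the last term of \eqref{eq:crude} has $L_q$ norm at most $Cv_0^{1/2}$, while $4D_*+18v_0\le20v_0$. For $v\ge v_0$ we obtain $\PP(Y>34v)\le Cv_0^{q/2}v^{-q}\le Cv^{-q/2}$. Thus \eqref{eq:tail} holds for all positive $v\ge2D_*$. Since $q>2$, integration gives $\E Y\le C(D_*+1)$.
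\end{proof}

\begin{proof}[Proof of part (b)]
Fix $0<\eta<\liminf d_n^2/2$ and set $v=\eta n$. For large $n$ we have $2D_*\le v\le v_0$, so $t_+\le1$. At each of $t_-,t_*,t_+$, the linear part of $M$ has variance $O(n)$ and the quadratic part is $o_p(n)$ by \eqref{eq:lln}. Likewise $\Xi-\E\Xi=o_p(n)$. The argument for \eqref{eq:tail} now gives $\PP(Y>34\eta n)\to0$. As $\eta$ is arbitrarily small, $Y=o_p(n)$. The ratio converges to one because $\cE_n(t)\ge\sigma^2$ for all $t$.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
We keep $\sigma=\bar\lambda=1$. For (a), take $v=z_j$. Then $D_*\le D(0)=v/2$. The function $\Phi$ is strictly increasing and $\Phi(1/\lambda_j)=v$, so $t_+\le1/\lambda_j\le1$. By \eqref{eq:loc}, $\tR\le1/\lambda_j$ with the stated probability. On that event, $nR_n(\tR)\ge nB_n(2\tR)\ge e^{-2}v/2\ge e^{-2}D_*$.

For (b), choose positive $\delta_n\to0$ with $\PP\{R_n(\tR)<\delta_n\}\to1$. Let $t_n=\inf\{t:R_n(t)<\delta_n\}$. For large $n$ this time is finite and $R_n(t_n)\le\delta_n$. If $t_n\to0$, then \eqref{eq:Delta} at time $2t_n$ gives $\Delta_n\to0$.

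Suppose instead that $t_n\ge\eta>0$ along a subsequence. Since $R_n\ge\delta_n$ on $[0,t_n]$, we have $\tR>t_n$ with probability tending to one. This means $V_n'(t_n)<0$, that is,
\begin{equation}\label{eq:contra}
\frac1n\sum_kc_k^2e^{-t_n\lambda_k}<\frac1n\sum_k\lambda_kc_k^2e^{-t_n\lambda_k}.
\end{equation}
H\"older's inequality gives $B_n(t_n/2)\le B_n(0)^{3/4}B_n(2t_n)^{1/4}\to0$ and $\edf(t_n)/n\le\delta_n^{1/2}\to0$. By \eqref{eq:lln} and the triangle inequality, the left side of \eqref{eq:contra} tends to one in probability. Since $xe^{-x}\le\min(e^{-x/2},1-e^{-x})$, the right side has expectation at most $\eta^{-1}\{B_n(t_n/2)+\edf(t_n)/n\}\to0$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:out}}\label{sec:pout}

We compare the sample flow with the population flow, as in \citet{yao2007}. Let $h_\bx=h(\cdot,\bx)$, let $\PP_n$ be the empirical measure and $\|\cdot\|_n$ its $L_2$ norm, and put
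\[
\sC=\E(h_\bx\otimes h_\bx),\qquad \sC_n=\PP_n(h_\bx\otimes h_\bx).
\]
For $u\in\cH$ we have $\|u\|_n=\|\sC_n^{1/2}u\|_\cH$ and $\|u\|_\infty\le\kappa\|u\|_\cH$. The functions $\mu_k^{1/2}\phi_k$ are orthonormal in $\cH$. Dots denote derivatives in $s=nt$.

The sample flow $\widehat g_s=\widehat f_{s/n}-f_0$ satisfies $\dot{\widehat g}_s=\PP_n\{(y-f_0-\widehat g_s)h_\bx\}$. The population flow and its residual are
\[
g_s=\sum_k\beta_k(1-e^{-s\mu_k})\phi_k\in\cH,\qquad r_s=r-g_s,
\]
and $\dot g_s=\PP_X(r_sh_\bx)$. With $\gamma(s)=-B'(s)=\sum_k\mu_k\beta_k^2e^{-s\mu_k}$, the definitions give
\begin{equation}\label{eq:pop}
\|r_s\|_X^2=B(2s),\quad \|\dot g_s\|_\cH^2=\gamma(2s),\quad s\gamma(s)\le B(s/2)=\|r_{s/4}\|_X^2\le m(s)^2 .
\end{equation}
Also, $s^{1/2}m(s)=\int_0^su^{-1/2}\|r_u\|_X\dd u$ is nondecreasing.

The difference $W_s=\widehat g_s-g_s$ solves
\[
\dot W_s=-\sC_nW_s+\sigma Z+Z_s,\qquad Z=\PP_n(\zeta h_\bx),\qquad Z_s=(\PP_n-\PP_X)(r_sh_\bx),
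\]
with $W_0=0$. Both $Z$ and $Z_s$ are centered. Thus
\begin{equation}\label{eq:W}
W_s=\sigma\int_0^se^{-u\sC_n}Z\dd u+W^\circ_s,\qquad W_s^\circ=\int_0^se^{-(s-u)\sC_n}Z_u\dd u .
\end{equation}
Call a deterministic sequence $S=S_n$ \emph{admissible} if $S\to\infty$, $S=o(n)$ and $m(S)=o(\sigma)$. The next lemma is proved in Section~\ref{sec:l2}.

\begin{lemma}\label{lem:path}
Assume Condition~\ref{c:rd}. For all $s>0$, $\E\|W_s^\circ\|_n^2\le Cs\,m(s)^2/n$. For every admissible $S$,
\[
\E\|\dot W_{S/2}\|_\cH^2=o(\sigma^2/n),\qquad
\E\sup_{s\le S}\big(\|W_s\|_n^2+\|W_s\|_X^2\big)=o(\sigma^2S/n).
\]
\end{lemma}

We record its consequences for an admissible $S$. Since $\widehat f_{s/n}-f_\star=W_s-r_s$, the triangle inequality gives
\begin{equation}\label{eq:risk}
\sup_{s\le S}\big|L_n^*(s/n)^{1/2}-B(2s)^{1/2}\big|=o_p\{\sigma(S/n)^{1/2}\},
\end{equation}
and the same bound holds for $R_n^*$, with $o$ in place of $o_p$.

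Let $\ell(s)=\RSS(s/n)/n=\|\sigma\zeta+r_s-W_s\|_n^2$. We have $\|\zeta\|_n\to1$ and $\bar\lambda\to\tau$ in probability, and $\E\|r_{S/2}\|_n^2\le m(S)^2$. Hence
\begin{equation}\label{eq:train}
\ell(S/2)=\sigma^2\{1+o_p(1)\},\qquad V_n(S/n)=\sigma^2\{1+o_p(1)\}.
\end{equation}
Put $\widehat s=n\tR$. From \eqref{eq:V} and $\dot\ell(s)=-2\|\dot{\widehat g}_s\|_\cH^2$,
\[
\widehat s\le S\quad\Longleftrightarrow\quad n\|\dot{\widehat g}_{S/2}\|_\cH^2\le\bar\lambda\,\ell(S/2).
\]
Lemma~\ref{lem:path} gives $\|\dot{\widehat g}_{S/2}\|_\cH=\gamma(S)^{1/2}+o_p(\sigma n^{-1/2})$. Therefore, if $n\gamma(S)/(\sigma^2\tau)\to z$, then
\begin{equation}\label{eq:cross}
\PP(\widehat s\le S)\to1\ \text{ when }z<1,\qquad \PP(\widehat s\le S)\to0\ \text{ when }z>1 .
\end{equation}

\begin{proof}[Proof of part (a)]
Choose $\epsilon_n\to0$ so slowly that $n\epsilon_n\to\infty$ and $m(n)=o(\epsilon_n\sigma)$. Set $S=n\epsilon_n$. Then $m(S)^2\le m(n)^2/\epsilon_n$, so $S$ is admissible, and \eqref{eq:pop} gives $n\gamma(S)\le m(n)^2/\epsilon_n^2=o(\sigma^2)$. By \eqref{eq:cross}, $\widehat s\le S$ with probability tending to one. On that event,
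\begin{equation}\label{eq:small}
\ell(\widehat s)\le V_n(\tR)\le V_n(S/n)=\sigma^2\{1+o_p(1)\}.
\end{equation}

Fix $\eta>0$. We claim that $\|r_{\widehat s}\|_X\le\eta\sigma$ with probability tending to one. Only indices $n$ with $\|r\|_X>\eta\sigma$ need attention. For these, let $s'$ solve $\|r_{s'}\|_X=\eta\sigma$. Since $\|r_S\|_X=o(\sigma)$, we have $s'<S$ for large $n$. The deterministic function $u=r_{s'}-r_S=g_S-g_{s'}$ satisfies $\|u\|_X=\eta\sigma+o(\sigma)$ and
\[
\|u\|_\cH^2=\sum_k\beta_k^2e^{-2s'\mu_k}\frac{\{1-e^{-(S-s')\mu_k}\}^2}{\mu_k}\le S\eta^2\sigma^2 .
\]
The variance of $\|u\|_n^2$ is thus at most $\kappa^2\|u\|_\cH^2\|u\|_X^2/n=o(\sigma^4)$. Also $|\PP_n(\zeta u)|\le\|Z\|_\cH\|u\|_\cH=o_p(\sigma)$, because $\E\|Z\|_\cH^2\le\kappa^2/n$. Since $\|r_S-W_{s'}\|_n=o_p(\sigma)$, we obtain
\[
\ell(s')=\|\sigma\zeta+u+r_S-W_{s'}\|_n^2=\sigma^2\{1+\eta^2+o_p(1)\}.
\]
The function $\ell$ is nonincreasing, so \eqref{eq:small} forces $\widehat s>s'$ with probability tending to one. This proves the claim. Hence $B(2\widehat s)=o_p(\sigma^2)$, and \eqref{eq:risk} gives the bounds on $L_n^*$ and $R_n^*$. The ratio converges because $\cE_n^*(t)\ge\sigma^2$.
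\end{proof}

\begin{proof}[Proof of part (b)]
The function $\gamma$ is positive, log-convex and strictly decreasing, and $s\gamma(s)\to0$ by \eqref{eq:pop}. For large $n$, the minimizer $s_n$ solves $\gamma(s_n)=\sigma^2\tau/n$. Fix $\delta>0$ and define $s_-<s_n<s_+$ by
\[
\gamma(s_\pm)=e^{\mp\delta}\sigma^2\tau/n .
\]
Both times tend to infinity, and $s_\pm/n$ is a constant multiple of $s_\pm\gamma(s_\pm)$, which tends to zero. Both are therefore admissible, and \eqref{eq:cross} gives
\begin{equation}\label{eq:sandwich}
\PP(s_-<\widehat s\le s_+)\to1 .
\end{equation}

Let $l=s_+-s_-$. By log-convexity, $\gamma(s+l)/\gamma(s)$ is nondecreasing in $s$, so it is at least $e^{-2\delta}$ for $s\ge s_-$. Applying this twice and integrating over $s\ge2s_-$ gives
\begin{equation}\label{eq:flat}
B(2s_+)\ge e^{-4\delta}B(2s_-).
\end{equation}
Moreover, $(s_+-s_n)\gamma(s_+)\le\int_{s_n}^{s_+}\gamma(s)\dd s\le B(s_n)$, and so
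\[
\sigma^2\tau s_+/n\le\sigma^2\tau s_n/n+e^\delta B(s_n)\le e^\delta\varrho_n .
\]
Now apply \eqref{eq:risk} with $S=s_+$ to get $L_n^*(\tR)^{1/2}=B(2\widehat s)^{1/2}+o_p(\varrho_n^{1/2})$. Since $\delta$ is arbitrary, \eqref{eq:sandwich} and \eqref{eq:flat} show that $B(2\widehat s)/B(2s_n)\to1$ in probability. Squaring and using $B(2s_n)\le\varrho_n$ proves the expansion. The argument for $R_n^*$ is identical.
\end{proof}

\section{Proof of Corollary \ref{cor:exact}}

\begin{proof}
Since $\gamma$ is decreasing, for $0<\eta<1$ we have
\[
B(s)-B(s+\eta s)\le\eta s\gamma(s)\le B(s-\eta s)-B(s).
\]
Letting $s\to\infty$ and then $\eta\to0$ gives $\gamma(s)\sim\nu As^{-\nu-1}$. Hence
\[
s_n\sim\Big(\frac{\nu An}{\sigma^2\tau}\Big)^{1/(\nu+1)},\quad \frac{s_\pm}{s_n}\to e^{\pm\delta/(\nu+1)},\quad
\varrho_n\sim(1+\nu)As_n^{-\nu},\quad B(2s_n)\sim2^{-\nu}As_n^{-\nu}.
\]
The limits for $\tR$, $L_n^*$ and $R_n^*$ follow from \eqref{eq:sandwich} and Theorem~\ref{thm:out}(b). For fixed $p>1$, the sequence $ps_n$ is admissible, and \eqref{eq:risk} gives $R_n^*(ps_n/n)/B(2s_n)\to p^{-\nu}$. Letting $p\to\infty$ shows that $\inf_tR_n^*(t)=o\{B(2s_n)\}$, which proves the last claim.
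\end{proof}

\section{Proof of Theorem \ref{thm:vr}}

\begin{proof}
Take $\sigma=1$, and define
\begin{gather*}
J(t)=\RSS(t/2),\qquad N(t)=\sum_ka_k(t)\xi_k^2,\\
U(t)=J(t)-J(2t)=\sum_ka_k(t)e^{-t\lambda_k}c_k^2 .
\end{gather*}
Then $\tV$ is the last $t\le\bar t$ with $U(t)\ge\omega\,\edf(t)J(t)/n$, and $\E N(t)=\edf(t)$. For $x\ge0$ we have $1-e^{-x}\le\log(1+x)$ and $\sum_{j\ge1}\min(1,2^{-j}x)\le C\log(1+x)$. Therefore
\begin{equation}\label{eq:dyadic}
\edf(t)\le G_n(t),\qquad \sum_{j\ge1}\edf(2^{-j}t)\le CG_n(t).
\end{equation}
Fix $t_0\le\bar t$ and let $\Lambda=nB_n(t_0)+G_n(t_0)+1$. We prove that
\begin{equation}\label{eq:goal}
\E\{nB_n(2\tV)+\edf(\tV)+N(\tV)\}\le C\Lambda .
\end{equation}
This suffices, since $nL_n(t)\le2nB_n(2t)+2N(t)$ and $nR_n(t)\le nB_n(2t)+\edf(t)$. Choose $\eta\in(0,1/3)$ with $\omega^{1/2}(1-3\eta)>1+\eta$, and require $c_0\le\eta/2$.

\emph{Step 1: a uniform bound on $N$.} Let
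\[
\Omega=\sup_{t\le\bar t}\{N(t)-(1+\eta)^2\edf(t)\}_+,\qquad u_j=\max\{t\le\bar t:\edf(t)\le(1+\eta)^j\}.
\]
If $u_{j-1}<t\le u_j$, then $\edf(t)>(1+\eta)^{j-1}$ and $N(t)\le N(u_j)$. Hence
\[
\Omega\le N(u_0)+\sum_{j\ge1}\{N(u_j)-\E N(u_j)-\eta(1+\eta)^j\}_+ .
\]
By \eqref{eq:whittle}, $\|N(u_j)-\E N(u_j)\|_{L_q}\le C(1+\eta)^{j/2}$. Using $(x-c)_+\le|x|^q/c^{q-1}$, we find $\E\Omega\le1+C\sum_{j\ge1}(1+\eta)^{j(1-q/2)}\le C$.

\emph{Step 2: the variance.} We show that $\E\,\edf(\tV)\le C\Lambda$. If $B_n(t_0)>\eta^2$, this follows from $\edf\le n$, so assume $B_n(t_0)\le\eta^2$. Let $\mathcal A$ be the event that $\|\bm\xi\|^2\ge(1-\eta)n$ and $N(\bar t)\le\eta n$. Since $\E N(\bar t)\le\eta n/2$, Chebyshev's inequality gives $\PP(\mathcal A^c)\le C/n$. The event $\mathcal A^c$ thus contributes at most $C$. On $\{\tV\le t_0\}$ we have $\edf(\tV)\le G_n(t_0)$. On $\mathcal A\cap\{\tV>t_0\}$,
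\[
J(\tV)^{1/2}\ge\{\|\bm\xi\|^2-N(\tV)\}^{1/2}-\{nB_n(t_0)\}^{1/2}\ge(1-3\eta)n^{1/2}.
\]
The definition of $\tV$ and the triangle inequality then give
\[
\omega^{1/2}(1-3\eta)\,\edf(\tV)^{1/2}\le U(\tV)^{1/2}
\le\{nB_n(t_0)\}^{1/2}+(1+\eta)\,\edf(\tV)^{1/2}+\Omega^{1/2}.
\]
By the choice of $\eta$, $\edf(\tV)\le C\{nB_n(t_0)+\Omega\}$ on this event. This proves $\E\,\edf(\tV)\le C\Lambda$, and Step~1 gives $\E N(\tV)\le C\Lambda$.

\emph{Step 3: the bias.} Let $t_j=2^{-j}t_0$ and $t_\infty=0$. Let $p\in\{0,1,\dots,\infty\}$ be the number of $j\ge1$ with $t_j>\tV$, so that $t_p\le2\tV$. The inequality defining $\tV$ fails at each of these times. Since $J$ is nonincreasing, \eqref{eq:dyadic} gives
\[
J(t_p)-J(t_0)=\sum_{j=1}^pU(t_j)\le\frac{\omega J(t_p)}{n}\sum_{j\ge1}\edf(t_j)\le\frac{C\omega G_n(t_0)}{n}J(t_p).
\]
Decrease $c_0$ so that $C\omega c_0\le1/2$ here. Then $J(t_p)\le2J(t_0)$, and so $\sum_{j\le p}U(t_j)\le CG_n(t_0)J(t_0)/n$. Next,
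\[
n\{B_n(t_j)-B_n(t_{j-1})\}=\sum_ka_k(t_j)e^{-t_j\lambda_k}b_k^2\le2U(t_j)+2N(t_j).
\]
Summing over $j\le p$ gives
\[
nB_n(2\tV)\le nB_n(t_p)\le nB_n(t_0)+\frac{CG_n(t_0)J(t_0)}{n}+2\sum_{j\ge1}N(t_j).
\]
We have $\E J(t_0)\le nB_n(t_0)+n$ and $G_n(t_0)\le c_0n$. By \eqref{eq:dyadic}, the right side has expectation at most $C\Lambda$. This proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Corollary \ref{cor:vr}}

\begin{proof}
We work on the event $\bar\lambda>0$, whose probability tends to one. Since $G_n(\bar t)\le n/\log n$, the bound \eqref{eq:goal} applies conditionally on $\bX$ for large $n$. Put $\bar s=n/(\kappa^2\log n)\le n\bar t$. By \eqref{eq:pop} and the monotonicity of $sm(s)^2$, we have $B(\bar s)\le\kappa^2m(n)^2\log n$ for large $n$. There is therefore a deterministic $s\le\bar s$ with
\[
B(s)+n^{-1}\Big\{1+\sum_k\log(1+s\mu_k)\Big\}\le C\vartheta_n .
\]
The training loss of the noiseless flow at time $s/2$ is $B_n(s/n)=\|r_{s/2}-W^\circ_{s/2}\|_n^2$. Lemma~\ref{lem:path} gives $\E B_n(s/n)\le2B(s)+Cm(n)^2$. Also $G_n(s/n)=\log\det(I+s\sC_n)$. Hadamard's inequality in an eigenbasis of $\sC$, followed by Jensen's inequality, gives $\E G_n(s/n)\le\sum_k\log(1+s\mu_k)$. Thus \eqref{eq:goal} implies
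\begin{equation}\label{eq:inrate}
L_n(\tV)+N(\tV)/n=O_p(\vartheta_n).
\end{equation}

To pass to the population norm, we use the following result of \citet{rudi2013}: if $9\kappa^2n^{-1}\log(n/\delta)\le z\le\|\sC\|_{\rm op}$, then $\sC+zI\preceq2(\sC_n+zI)$ with probability at least $1-\delta$. Taking $\delta=1/n$, with probability tending to one,
\begin{equation}\label{eq:norm}
\|u\|_X^2\le2\|u\|_n^2+18\kappa^2\frac{\log n}{n}\|u\|_\cH^2\qquad\text{for all }u\in\cH .
\end{equation}
Let $g$ be the population flow at time $s=n$, and let $\widetilde g=\widehat f_{\tV}-f_0$. By \eqref{eq:pop}, $\|r-g\|_X\le m(n)$, so $\|r-g\|_n^2=O_p(\vartheta_n)$. Moreover,
\[
\|g\|_\cH\le\int_0^n\gamma(2u)^{1/2}\dd u\le\int_0^n\{B(u)/(2u)\}^{1/2}\dd u\le n^{1/2}m(n).
\]
Decompose $y-f_0=g+(r-g)+\varepsilon$. Bessel's inequality gives $\sum_{\lambda_k>0}\{\bv_k^\top g(\bX)\}^2/\lambda_k\le\|g\|_\cH^2$, and $a_k(t)^2/\lambda_k\le ta_k(t)\le t$. Hence
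\[
\|\widetilde g\|_\cH^2=\sum_{\lambda_k>0}\frac{a_k(\tV)^2c_k^2}{\lambda_k}
\le3\big\{\|g\|_\cH^2+n\bar t\,\|r-g\|_n^2+\sigma^2\bar t\,N(\tV)\big\}.
\]
Since $\bar t\log n=O_p(1)$, these bounds and \eqref{eq:inrate} show that both terms on the right of \eqref{eq:norm} are $O_p(\vartheta_n)$ for $u=\widetilde g-g$. It follows that $L_n^*(\tV)\le2\|\widetilde g-g\|_X^2+2\|r-g\|_X^2=O_p(\vartheta_n)$.

For the rate, note that $\sum_k\log(1+s\mu_k)=O(s^{1/\alpha})$ and take $s=n^{\alpha/(\alpha\nu+1)}$. This makes the infimum in $\vartheta_n$ of the stated order. The condition $\nu+1/\alpha>1$ allows a choice of $\nu'$ with $\alpha\nu/(\alpha\nu+1)<\nu'<\min(\nu,1)$. Then $B(s)\le Cs^{-\nu'}$ for all $s>0$, so $m(n)^2\log n=O(n^{-\nu'}\log n)$, which is of smaller order.
\end{proof}

\section{Proof of Lemma \ref{lem:loc}}\label{sec:l1}

\begin{proof}
We use $\psi(x)\ge x^2/2$ for $x\le0$ and $\psi(x)\ge\min(x,1)^2/3$ for $x\ge0$.

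For (i), the first inequality and Jensen's inequality give $\Phi(t)\ge(t^2/2)\sum_k(1-\lambda_k)_+^2\ge nd^2t^2/2$. Since $a_k(t)\le t+\min\{1,t(\lambda_k-1)_+\}$,
\[
\sum_ka_k(t)^2\le2nt^2+6\Phi(t)\le10\Phi(t)/d^2 .
\]
Adding $nB_n(2t)\le\sum_kw_k(t)b_k^2$ proves (i).

For (ii), we have $w_k(t)\le e$, so $w_k(t)^2b_k^2\le e\,w_k(t)b_k^2$. Put $x=t(\lambda_k-1)\ge-1$. If $x\le0$, then $(e^{-x}-1)^2\le(e-1)^2x^2\le6\psi(x)$. If $x\ge0$, then $(e^{-x}-1)^2\le\min(x,1)^2\le3\psi(x)$. Summing over $k$ proves (ii).

For (iii), suppose first that $\tR>t_+$. Then $V_n$ decreases on $[0,t_+]$, so $V_n(t_+)\le V_n(t_*)$. As $D(t_+)=v$, \eqref{eq:dec} gives $M(t_*)-M(t_+)\ge v-D_*\ge v/2$. If $\tR<t_-$, then $t_->0$, so $D(t_-)=v$. In this case $V_n$ is nondecreasing on $[t_-,\infty)$, and likewise $M(t_*)-M(t_-)\ge v/2$.
\end{proof}

\section{Proof of Lemma \ref{lem:path}}\label{sec:l2}

\begin{proof}
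For a random element $T$ of $\cH$, write $\|T\|_{L_2}=(\E\|T\|_\cH^2)^{1/2}$. We use $\|\sC_n^\theta e^{-u\sC_n}\|_{\rm op}\le u^{-\theta}$ for $0\le\theta\le3/2$. Constants may depend on $\kappa$.

\emph{Step 1: the design fluctuation.} Let $\bar m(s)=s^{-1}\int_0^s\|r_u\|_X\dd u$. Then $\|r_{s/4}\|_X\le4\bar m(s)$, $\bar m(s)\le m(s)$, and Fubini's theorem gives
\begin{equation}\label{eq:hardy}
\int_0^su^{-1/2}\bar m(u)\dd u\le2s^{1/2}m(s).
\end{equation}
Both $Z_u$ and $\dot Z_u=-(\PP_n-\PP_X)(\dot g_uh_\bx)$ are centered i.i.d.\ averages. Since $\|\dot g_u\|_X\le\|r_{u/2}\|_X/u$,
\[
\|Z_u\|_{L_2}\le\kappa n^{-1/2}\|r_u\|_X,\qquad \|\dot Z_u\|_{L_2}\le\kappa n^{-1/2}\|r_{u/2}\|_X/u .
\]
Differentiate $\dot W^\circ_s=-\sC_nW_s^\circ+Z_s$ and solve the resulting equation from time $s/2$. This gives
\[
\dot W_s^\circ=e^{-s\sC_n/2}\big(Z_{s/2}-\sC_nW^\circ_{s/2}\big)+\int_{s/2}^se^{-(s-u)\sC_n}\dot Z_u\dd u .
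\]
By \eqref{eq:W}, $\|W^\circ_{s/2}\|_{L_2}\le\kappa n^{-1/2}s\,\bar m(s)$. For $\theta\in\{0,1/2\}$, we therefore have
\begin{align}
\|\sC_n^\theta\dot W_s^\circ\|_{L_2}
&\le\frac{C}{\sqrt n}\Big\{\frac{\|r_{s/2}\|_X+\bar m(s)}{s^\theta}+\frac{\|r_{s/4}\|_X}{s}\int_{s/2}^s(s-u)^{-\theta}\dd u\Big\}\notag\\
&\le Cn^{-1/2}s^{-\theta}\bar m(s).\label{eq:design}
\end{align}
Integrating with $\theta=1/2$ and using \eqref{eq:hardy} proves the first claim.

\emph{Step 2: the noise.} Let $\chi_n(s)=n^{1/2}\|e^{-s\sC_n}Z\|_{L_2}$. This function is nonincreasing and at most $\kappa$. We claim that $\chi_n(u_n)\to0$ for every sequence $u_n\to\infty$.

Fix $u,b>0$. Write $Z=Z'+Z''$, where $Z'$ is the centered average of the variables $\zeta_i1\{|\zeta_i|\le b\}h_{\bx_i}$. Then
\[
n\|Z''\|_{L_2}^2\le\kappa^2\E[\zeta^21\{|\zeta|>b\}],\qquad
n\|e^{-u\sC}Z'\|_{L_2}^2\le b^2\sum_k\mu_ke^{-2u\mu_k}.
\]
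Duhamel's formula gives $\|e^{-u\sC_n}-e^{-u\sC}\|_{\rm op}\le u\|\sC_n-\sC\|_{\rm HS}$. Both $\sC_n-\sC$ and $Z'$ are centered averages of bounded i.i.d.\ Hilbert-space variables, so their norms have fourth moments $O(n^{-2})$. By the Cauchy--Schwarz inequality, $\|(e^{-u\sC_n}-e^{-u\sC})Z'\|_{L_2}=O(n^{-1})$. Thus
\[
\limsup_n\chi_n(u_n)\le b\Big(\sum_k\mu_ke^{-2u\mu_k}\Big)^{1/2}+\kappa\sup_n\big(\E[\zeta^21\{|\zeta|>b\}]\big)^{1/2}.
\]
Let $u\to\infty$, using $\sum_k\mu_k=\tau<\infty$, and then $b\to\infty$. This proves the claim.

Combining \eqref{eq:W} and \eqref{eq:design}, for $\theta\in\{0,1/2\}$,
\begin{equation}\label{eq:speed}
\|\sC_n^\theta\dot W_s\|_{L_2}\le Cn^{-1/2}s^{-\theta}\{\sigma\chi_n(s/2)+\bar m(s)\}.
\end{equation}
Take $\theta=0$ and $s=S/2$. Since $\bar m(S/2)\le2m(S)=o(\sigma)$, this proves the bound on $\dot W_{S/2}$.

\emph{Step 3: the empirical norm.} Define the envelope $F(\bx)=\sup_{s\le S}|W_s(\bx)|$. Then $\|F\|_n\le\int_0^S\|\dot W_s\|_n\dd s$. By \eqref{eq:speed} with $\theta=1/2$, \eqref{eq:hardy} and dominated convergence,
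\begin{equation}\label{eq:env}
(\E\|F\|_n^2)^{1/2}\le C\Big(\frac Sn\Big)^{1/2}\Big\{\sigma\int_0^1\frac{\chi_n(Su/2)}{u^{1/2}}\dd u+m(S)\Big\}=o\{\sigma(S/n)^{1/2}\}.
\end{equation}

\emph{Step 4: the population norm.} We use a replace-one stability argument \citep{bousquet2002,hardt2016}. Replace $(\bx_1,y_1)$ by an independent copy $(\bx_1',y_1')$, and mark quantities computed from the new sample with a prime. By independence and exchangeability,
\[
\E\|F\|_X^2=\E F'(\bx_1)^2,\qquad \E\|F\|_n^2=\E F(\bx_1)^2 .
\]
Let $\pi_s=y_1-f_0(\bx_1)-\widehat g_s(\bx_1)$ and $\pi_s'=y_1'-f_0(\bx_1')-\widehat g_s'(\bx_1')$. The difference $T_s=\widehat g_s-\widehat g_s'$ solves
\[
\dot T_s=-\Big(\frac1n\sum_{i\ge2}h_{\bx_i}\otimes h_{\bx_i}\Big)T_s+\frac1n\big(\pi_sh_{\bx_1}-\pi_s'h_{\bx_1'}\big),\qquad T_0=0 .
\]
The operator in parentheses is positive semidefinite. Hence
\[
|F(\bx_1)-F'(\bx_1)|\le\kappa\sup_{s\le S}\|T_s\|_\cH\le\frac{\kappa^2}{n}\int_0^S(|\pi_s|+|\pi_s'|)\dd s .
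\]
By exchangeability, both $\pi_s$ and $\pi_s'$ have second moment $\E\ell(s)$. By \eqref{eq:env}, $\{\E\ell(s)\}^{1/2}\le\sigma+\|r_s\|_X+o(\sigma)$ uniformly in $s\le S$. The last display therefore has root mean square at most $C(S/n)\{\sigma+m(S)\}$. This is $o\{\sigma(S/n)^{1/2}\}$ because $S=o(n)$. Together with \eqref{eq:env}, it gives $\E\|F\|_X^2=o(\sigma^2S/n)$. Since $|W_s|\le F$ for all $s\le S$, the lemma follows.
\end{proof}

\end{document}
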